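# Approximating the Bayes-Optimal Regret of Bandits with Dependent Arms using a Sensitivity Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-optimal policy is the natural benchmark for a bandit problem with a known prior, but it is intractable once the arms are dependent. We ask whether an efficient policy can match its regret up to a small factor on every instance. We introduce a one-step index policy that has no tuning parameter and does not know the horizon $T$. Its Bayesian regret is at most $\mathcal O(d\log(dT)\log(dNT))$ times the optimum, plus $1/T$. Here $N$ is the number of models, or a covering number, and $d$ is a dimension of the regret function. The prior and the observation distributions are otherwise arbitrary. We have $d\le 3$ when regret counts suboptimal pulls, $d=\mathcal O(1)$ for well-conditioned strongly concave rewards, and $d\le k+1$ for $k$-dimensional linear bandits with any finite action set. By contrast, Thompson sampling and information-directed sampling can lose a factor $\Omega(T^{1/4})$ with only three models. We also show that a logarithmic factor is computationally unavoidable for constant $d$, and that for general regret functions no polylogarithmic approximation is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

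## 1 Introduction

In a Bayesian multi-armed bandit problem, a model is drawn from a known prior, and an agent repeatedly chooses an action and observes an outcome. The policy that maximizes the expected total reward solves a dynamic program over posteriors, and this policy also minimizes the Bayesian regret. For independent arms and discounted rewards, the program decomposes into one problem per arm (Gittins, 1979). In pricing, recommendation and clinical trials, however, the arms usually share unknown parameters, and no such decomposition is available.

The usual remedy is a one-step rule such as Thompson sampling (TS) (Thompson, 1933) or information-directed sampling (IDS) (Russo and Van Roy, 2018). These rules have regret bounds of order $\sqrt T$ that hold for all priors. Such bounds do not compare a rule with the optimal policy for the prior at hand, whose regret may be far smaller.

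Guha and Munagala (2014) proposed to make this comparison directly, through the ratio of the two regrets. They counted suboptimal pulls, or mistakes, and showed that TS is within a factor 2 of optimal for two independent arms. Sellke and Valiant (2026) recently proved the factor 2 for any number of independent arms. To our knowledge, the corresponding question for dependent arms has remained open, both for mistakes and for ordinary regret: *is there an efficient policy whose Bayesian regret is within a small factor of the optimum for every prior and every horizon?*

**Our contributions:** We show that the answer depends on the structure of the regret function, and that no structure is needed in the prior or the feedback. We define a sensitivity dimension $d$ of the regret function and give a single index policy whose approximation ratio is $d$ times two logarithmic factors (Theorem 1). For mistakes under an arbitrary prior on $n$ models, the ratio is $\mathcal O(\log T\log(nT))$. It does not depend on the number of arms, the gaps, the noise or the smallest prior probability. The policy can be implemented from posterior samples (Theorem 2). In the other direction, a logarithmic factor is necessary for constant $d$, and without a bound on $d$ the problem is hard to approximate within an almost polynomial factor (Theorem 3).

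The index divides the expected regret of an action by a weighted measure of the information it provides. Each model is weighted by its largest share in the expected regret of any action. A model of small posterior probability therefore receives a large weight if it is the main reason that some action looks costly. We show that the smallest index is, up to a constant, a lower bound on the regret of *every* policy. We then bound the total weighted information by following a slightly tempered posterior.

Section 2 states the problem and the policy and discusses related work. Section 3 contains the assumptions, the main results and a proof sketch. Section 4 bounds $d$ for common problems. Complete proofs are in the appendix.

## 2 Problem setup

Let $\Pi$ be a prior on a measurable space $\Theta$ of models, and let $\mathcal A$ be a set of $K<\infty$ actions. A model $\theta^*\sim\Pi$ is drawn once. In round $t$, the agent chooses $a_t\in\mathcal A$, possibly at random, using the history $\mathcal F_t$ of the earlier rounds. It then observes a fresh draw $X_t\sim P_{\theta^*,a_t}$. The distributions $P_{\theta,a}$ are known and have jointly measurable densities $f_{\theta,a}$ with respect to a $\sigma$-finite measure.

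A known measurable function $\Delta:\Theta\times\mathcal A\to[0,1]$ gives the regret of each action. For a policy $\varphi$, define
$$
\mathrm{BR}_T(\varphi)=\mathbb E\sum_{t=1}^T\Delta(\theta^*,a_t),\qquad \mathrm{OPT}_T=\inf_\varphi \mathrm{BR}_T(\varphi).
$$
In an ordinary bandit, $X_t$ is the reward and $\Delta$ is the gap in mean reward. We assume no relation between $\Delta$ and the observations, so side information and partial monitoring are included. We exclude the trivial case in which some action has zero regret $\Pi$-almost surely.

Let $\Pi_t$ be the posterior given $\mathcal F_t$ and let $w_t=d\Pi_t/d\Pi$, so that $w_1=1$. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt f-\sqrt{f'})^2\in[0,2]$.

### 2.1 The sensitivity index policy

For a distribution $\nu$ on $\Theta$, define the expected regret of an action and the *sensitivity* of a model by
$$
\Delta_\nu(a)=\int\Delta(\theta,a)\,d\nu(\theta),\qquad 
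\sigma_\nu(\theta)=\max_{a\in\mathcal A}\frac{\Delta(\theta,a)}{\Delta_\nu(a)},
$$
where a ratio with zero denominator is taken to be zero. The weighted information of an action, and the smallest index in round $t$, are
$$
S_\nu(a)=\iint\sigma_\nu(\theta)\,H^2(P_{\theta,a},P_{\vartheta,a})\,d\nu(\theta)\,d\nu(\vartheta),\qquad
\lambda_t(\nu)=\min_{a\in\mathcal A}\frac{\Delta_\nu(a)}{S_\nu(a)+1/t}.
\tag{1}
$$

> **Algorithm 1: Sensitivity index policy (SIP).** For $t=1,2,\dots$:
> 1. Compute $\Delta_{\Pi_t}$, $\sigma_{\Pi_t}$ and $S_{\Pi_t}$.
> 2. Play an action $a_t$ that minimizes $\Delta_{\Pi_t}(a)/(S_{\Pi_t}(a)+1/t)$.
> 3. Observe $X_t$ and update the posterior.

If $|\Theta|=n$ and the Hellinger distances are tabulated, a round takes $\mathcal O(n^2K)$ arithmetic operations. The next example shows why the standard rules do not suffice.

**Example 2.1 (Three models).** Let $u=T^{-1/2}$ be small. Rewards are deterministic and the agent observes its reward.

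| Model | Prior | Arm 0 | Arm 1 | Arm 2 |
|---|---|---|---|---|
| $\theta_0$ | $1/2-u$ | $1/2$ | $0$ | $1/2-\sqrt u$ |
| $\theta_1$ | $1/2$ | $1/2$ | $1/2+u^3$ | $1/2-\sqrt u$ |
| $\theta_2$ | $u$ | $1/2$ | $0$ | $1$ |

One can pull arm 2 once, keep it if it pays 1, and otherwise move to arm 0. Hence $\mathrm{OPT}_T\le\sqrt u+u^3T\le2\sqrt u$. Under the prior, arm 1 has expected regret at least $1/4$. TS pulls it in the first round with probability $1/2$, so TS has regret at least $1/8$.

IDS chooses a distribution over arms that minimizes squared expected regret divided by mutual information. Under the prior, the three arms give information $0$, $\log2$ and $\mathcal O(u\log(1/u))$. Any mass on arm 2 can be split between arms 0 and 1 so that the information is unchanged and the regret falls. So IDS mixes arms 0 and 1, and its optimal mass on arm 1 is $\Delta_\Pi(0)/(\Delta_\Pi(1)-\Delta_\Pi(0))\ge u$. Arm 0 does not change the posterior. Thus IDS pulls arm 1 by time $T$ with probability at least $1/2$, and also has regret at least $1/8$.

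Both rules lose a factor of at least $T^{1/4}/16$. They pay to test $\theta_1$, which is probable but irrelevant to the regret. By Theorem 1, SIP has regret $\mathcal O(\sqrt u\log^2T)$.

### 2.2 Related works

For independent arms, Lai (1987) determined the asymptotic Bayes regret under smooth priors. Guha and Munagala (2013) gave constant-factor approximations to the optimal *reward*. These do not yield a ratio for the regret, which is typically a vanishing fraction of the reward. For arbitrary priors, Russo and Van Roy (2016, 2018) bound the regret of TS and IDS through an information ratio. Our index is also a ratio of regret to information. The sensitivity weights are what allow a comparison with the optimal policy.

A second line of work studies frequentist instance optimality (Graves and Lai, 1997; Dong and Ma, 2023; Wagenmaker and Foster, 2023). It matches the leading coefficient of $\log T$ for each fixed model, up to additive terms that depend on the instance. It does not compare with $\mathrm{OPT}_T$ at a given horizon.

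A third line studies identification of the model at minimum testing cost. The noiseless problem has an $\mathcal O(\log n)$ approximation (Gupta, Nagarajan and Ravi, 2017). Chen, Hassani and Krause (2017), Gan, Jia and Li (2021) and Jia et al. (2024) treat noisy tests, with ratios that depend on the noise. In those problems the cost of a test is known in advance. In a bandit it depends on the unknown model, and Theorem 3 shows that this makes the general problem much harder. Table 1 summarizes the comparison.

| Work | Prior | Objective | Ratio to the optimum |
|---|---|---|---|
| Gittins (1979) | independent arms | discounted reward | $1$ |
| Sellke and Valiant (2026) | independent arms | mistakes | $2$ |
| Gupta et al. (2017) | $n$ models, no noise | known test costs | $\mathcal O(\log n)$ |
| TS, IDS (Example 2.1) | three models | regret | can be $\Omega(T^{1/4})$ |
| **This paper** | $n$ models, any noise | mistakes | $\mathcal O(\log T\log(nT))$ |
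| **This paper** | arbitrary | regret | $\mathcal O(d\log(dT)\log(dNT))$ |

*Table 1: Comparisons with the Bayes-optimal policy. The last two rows have an additive term $1/T$.*

Several of our tools are borrowed.

- Sensitivities come from the theory of coresets (Langberg and Schulman, 2010). Our bounds on them follow the standard arguments for clustering and for Lewis weights (Lewis, 1978).
- Summing such scores over time with a potential function is familiar from online row sampling (Cohen, Musco and Pachocki, 2016).
- Running a policy against a reference environment and measuring Hellinger distance is the method behind the lower bounds of Foster et al. (2021).
- The decay of tempered likelihood ratios underlies the theory of fractional posteriors (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya, Pati and Yang, 2019). Jaiswal et al. (2023) combine it with optional stopping to handle adaptively chosen arms.

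## 3 Regret bounds

Our first assumption concerns the regret function and not the observations. Let $\mathcal V$ be the set of $\Pi$-integrable functions on $\Theta$ that are bounded below by a positive constant. We think of $v\in\mathcal V$ as an unnormalized posterior density.

**Assumption 3.1 (Sensitivity dimension at most $d$).** There are a number $d\ge1$, a function $G:\mathcal V\to(0,\infty)$ that is Borel in the $L^1(\Pi)$ topology, and probability densities $m_v$ with respect to $\Pi$, such that for all $v,v'\in\mathcal V$ and $a\in\mathcal A$,
$$
G(v')\le G(v)\int\frac{v'}{v}\,m_v\,d\Pi,
\tag{D1}
$$
$$
v(\theta)\Delta(\theta,a)\le d\,m_v(\theta)\int v\,\Delta(\cdot,a)\,d\Pi\qquad\text{for }\Pi\text{-almost every }\theta.
\tag{D2}
$$

Condition (D1) says that $G$ is concave and homogeneous, with logarithmic supergradient $m_v$. Condition (D2) says that $d\,m_v$ dominates the share of each model in the regret of each action. The assumption always holds with $d=\min\{K,|\Theta|\}$, and Section 4 gives much smaller values. The policy does not use $G$ or $d$.

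**Assumption 3.2 (Covering).** For each $\eta>0$, there is a measurable partition of $\Theta$ into $N(\eta)<\infty$ cells such that $\mathrm{TV}(P_{\theta,a},P_{\vartheta,a})\le\eta$ for all $a$ whenever $\theta$ and $\vartheta$ lie in the same cell.

If $|\Theta|=n$, this holds with $N(\eta)=n$ for any observation distributions.

### 3.1 Main results

**Theorem 1.** *There is a universal constant $C$ with the following property. Under Assumptions 3.1 and 3.2, for every $T\ge1$ and $\varepsilon\in(0,1]$,*
$$
\mathrm{BR}_T(\mathrm{SIP})\le\rho\cdot\mathrm{OPT}_T+\varepsilon,\qquad 
\rho=C\,d\,\log\frac{2dT}{\varepsilon}\,\log\frac{2dNT}{\varepsilon},
$$
*where $N=N\big(\varepsilon^2/(10^5dT^5)\big)$.*

The same policy satisfies this bound for all $T$ and $\varepsilon$ at once, although the optimal policy depends on $T$. Taking $\varepsilon=\min\{1,\mathrm{OPT}_T\}$ gives a purely multiplicative guarantee. We have not optimized $C$, and the value given by the proof is large.

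When $\Theta$ is large or infinite, the integrals in (1) can be replaced by averages.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$. There is a version of SIP that in round $t$ only evaluates $\Delta$ and $H^2$, for each action, on $\mathcal O(t^6\varepsilon^{-2}\log(2Kt/\varepsilon))$ independent draws from $\Pi_t$. Under Assumptions 3.1 and 3.2, its Bayesian regret is at most $12\rho\cdot\mathrm{OPT}_T+13\varepsilon$ for every $T$.*

The next result shows that neither the structural parameter nor the logarithms can be removed altogether.

**Theorem 3.** *Consider bandits with $n$ models, $K$ arms and deterministic observed rewards in $[0,1]$, where $\Delta$ is the gap in reward. Let $M=nKT$, with $T$ given in unary.*

*(a) For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}_T$ within a factor $2^{(\log M)^{1-\gamma}}$.*

*(b) For some $c>0$, it is NP-hard to approximate $\mathrm{OPT}_T$ within a factor $c\log M$, even when Assumption 3.1 holds with $d=6$.*

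*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy attains either ratio on all the corresponding instances.*

Since one can always take $d\le n$, part (a) rules out replacing the factor $d$ in Theorem 1 by any power of $\log d$.

### 3.2 Proof sketch

The first step is a lower bound that needs no assumption.

**Lemma 4 (The index is a lower bound).** *For every distribution $\nu$ on $\Theta$ and every $t\ge1$, every policy has Bayesian regret at least $\lambda_t(\nu)/96$ over $t$ rounds under the prior $\nu$.*

To make any action much cheaper, a policy must discount a set of models of constant total sensitivity. This takes a constant amount of weighted information. Until then, each unit of information costs about $\lambda_t(\nu)$. The term $1/t$ in the index accounts for policies that simply wait for the horizon.

The second step bounds the information that can be collected. Let $Q_{t,a}=\int P_{\theta,a}\,d\Pi_t(\theta)$ be the posterior predictive distribution. For $\delta\in(0,1/2]$ and $W\ge1$, put
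$$
h_t(\theta)=H^2(P_{\theta,a_t},Q_{t,a_t}),\qquad r_t=\min_a\Delta_{\Pi_t}(a),\qquad E_t=\{\theta:\delta\le w_t(\theta)\le W\}.
$$

**Lemma 5 (Weighted posterior concentration).** *Under Assumption 3.1 and any policy, with probability at least $1-\delta$,*
$$
\sum_{t=1}^T\mathbb 1\{r_t\ge\delta\}\int_{E_t}\sigma_{\Pi_t}h_t\,d\Pi_t\le64\,d\,L,\qquad L=\log_2\frac{2W}{\delta}\cdot\log\frac2{\delta^2}.
$$

The density $w_t$ is a martingale, so $G(w_t)$ need not decrease at all. We instead follow the fractional posterior $(w_t+\delta)^\alpha$. Tempering creates a downward drift proportional to $(1-\alpha)h_t$. With $1-\alpha=1/\log_2(2W/\delta)$, it lowers the regret shares on $E_t$ by at most a constant factor. The next lemma shows that models outside $E_t$ can be ignored.

**Lemma 6.** *Under Assumption 3.2, let $W=N(\delta/T)/\delta$. Then $\mathbb E\,\Pi_t(E_t^{c})\le5\delta$ for every policy and every $t\le T$.*

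Together, the three lemmas give an inequality that holds along the trajectory of any policy.

**Proposition 7.** *In the setting of Theorem 1, every policy satisfies*
$$
\mathbb E\sum_{t=1}^T\lambda_t(\Pi_t)\Big(S_{\Pi_t}(a_t)+\frac1t\Big)\le\rho\cdot\mathrm{OPT}_T+\varepsilon .
$$

For SIP, the summand equals $\Delta_{\Pi_t}(a_t)$, which gives Theorem 1. Theorem 2 follows because approximate minimization of the index is enough.

## 4 Examples

Assumption 3.1 makes sense for any bounded nonnegative function, and it is stable under multiplicative perturbations. If it holds for $\Delta'$ with dimension $d$, and $\Delta'\le\Delta\le\kappa\Delta'$, then it holds for $\Delta$ with the same $G$ and dimension $\kappa d$. We now verify it for two families.

**Proposition 8 (Distance-like regret).** *Suppose that $\Delta(\theta,a)=s(\theta)D(\theta,a)$, where $s,D\ge0$, $s$ is bounded, and for some $\kappa\ge1$,*
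$$
D(\theta,a)\le\kappa\,\big[D(\theta,b)+D(\vartheta,b)+D(\vartheta,a)\big]\qquad\text{for all }\theta,\vartheta,a,b.
\tag{2}
$$
*Then Assumption 3.1 holds with $d=3\kappa$ for every prior.*

**Proposition 9 (Low-rank regret).** *Suppose that $\Delta(\theta,a)=\langle x(\theta),y(a)\rangle$ with $x(\theta),y(a)\in\mathbb R^k$, where $x$ is bounded and measurable. Then Assumption 3.1 holds with $d=k$ for every prior.*

**Mistakes.** Let $a^*(\theta)$ be the best arm, with a fixed rule for ties. The function $\mathbb 1\{a\ne a^*(\theta)\}$ satisfies (2) with $\kappa=1$, so $d=3$. For ordinary regret, suppose that each model has a unique best arm and that its other gaps are within a factor $\kappa$ of one another. Then $d=3\kappa$, even if the size of the gaps varies arbitrarily between models.

**Curved rewards.** The function $\|a-a^*(\theta)\|^2$ satisfies (2) with $\kappa=3$. Suppose that each mean reward is smooth and strongly concave, with condition number at most $\kappa$ and an interior maximizer against which regret is measured. This is a common assumption in dynamic pricing. Then $d=9\kappa$ in every ambient dimension and for every finite grid of actions.

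**Linear bandits.** For $\theta$ and $a$ in the unit ball of $\mathbb R^k$, the gap $\max_b\langle\theta,b\rangle-\langle\theta,a\rangle$ has rank at most $k+1$. After halving it to fit in $[0,1]$, we obtain $d=k+1$. With standard Gaussian noise, $N(\eta)\le(3/\eta)^k$ for $\eta\le1$. The ratio is therefore $\mathcal O(k^2\log^2(2kT/\varepsilon))$ for every prior on the ball and every finite action set. For a generalized linear model whose link has slope in $[m_1,m_2]$ with $m_1>0$, we obtain $d=(k+1)m_2/m_1$.

**Contextual linear bandits.** Suppose that contexts are drawn independently from a known finite distribution and that $\Theta$ is finite. An action is now a map from contexts to arms, and the regret still has rank at most $k+1$. There are exponentially many actions. However, $\Delta$ and $H^2$ are averages over contexts, so the sensitivities and the index are optima of linear-fractional programs over a product of simplices. SIP therefore still runs in polynomial time.

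## 5 Concluding remarks and open problems

For mistakes, curved rewards and low-dimensional linear rewards, a one-step rule approximates the Bayes-optimal regret under arbitrary dependence between the arms. For general regret functions, no efficient policy does so within a polylogarithmic factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Two quantitative gaps remain. For constant $d$, our upper bound has two logarithmic factors and our lower bound has one. We do not know whether a ratio polylogarithmic in $n$ and independent of $T$ is attainable. For large $d$, the best efficient dependence lies between almost polynomial and linear.

## Appendix A. Proofs

We prove the lemmas first, then the theorems, and finally the propositions of Section 4.

**Proof of Lemma 4.** Write $\lambda=\lambda_t(\nu)$ and $\sigma=\sigma_\nu$. We may assume $\lambda>0$. Then every $\Delta_\nu(a)$ is positive, and $\Delta(\theta,a)\le\sigma(\theta)\Delta_\nu(a)$.

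Let $Q_a=\int P_{\theta,a}\,d\nu(\theta)$, with density $q_a$. Run the policy in the artificial environment that answers action $a$ with a fresh draw from $Q_a$, and write $\mathbb P_Q,\mathbb E_Q$ for this experiment. Put
$$
R_s(\theta)=\frac{f_{\theta,a_s}(X_s)}{q_{a_s}(X_s)},\qquad L_s(\theta)=\prod_{i\le s}R_i(\theta),\qquad g_s(\theta)=H^2(P_{\theta,a_s},Q_{a_s}).
$$
Change measure and discard the histories that are impossible under $\mathbb P_Q$. This shows that the Bayesian regret under $\nu$ is at least
$$
\mathbb E_Q\sum_{s=1}^t\int L_{s-1}(\theta)\,\Delta(\theta,a_s)\,d\nu(\theta).
\tag{3}
$$

Let $\tau$ be the first $s$ with $\sum_{i\le s}(S_\nu(a_i)+1/t)>1/12$. Then $\tau\le t$, and the event $\{s<\tau\}$ is determined once $a_s$ is chosen, before $X_s$ is observed. Convexity of $H^2$ gives $\int\sigma g_s\,d\nu\le S_\nu(a_s)$. Using also the definition of $\lambda$, we have on every path
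$$
\sum_{s<\tau}\int\sigma g_s\,d\nu\le\frac1{12},\qquad\sum_{s\le\tau}\Delta_\nu(a_s)\ge\frac\lambda{12}.
\tag{4}
$$

Let $B$ be the random set of models $\theta$ with $L_s(\theta)<1/4$ for some $s<\tau$. Fix $\theta$ and put $M_s=\sqrt{L_s(\theta)}$. Given the past and $a_s$, the variable $R_s$ has mean at most 1 and $\sqrt{R_s}$ has mean $1-g_s/2$. Hence
$$
\mathbb E_Q\big[(M_s-1)^2\mid\mathcal F_s,a_s\big]\le(M_{s-1}-1)^2+M_{s-1}\,g_s(\theta).
$$
Sum this inequality over the rounds $s<\tau$ for which $M_0,\dots,M_{s-1}$ all lie in $[1/2,3/2]$. The final value $\widetilde M$ of the stopped process satisfies
$$
\mathbb E_Q(\widetilde M-1)^2\le\frac32\,\mathbb E_Q\sum_{s<\tau}g_s(\theta).
$$
If $\theta\in B$, the process leaves the interval before $\tau$, so $(\widetilde M-1)^2\ge1/4$. Thus $\mathbb P_Q(\theta\in B)\le6\,\mathbb E_Q\sum_{s<\tau}g_s(\theta)$. Integrating against $\sigma\,d\nu$ and using (4) gives $\mathbb E_Q\int_B\sigma\,d\nu\le1/2$.

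For every $s\le\tau$,
$$
\int L_{s-1}\,\Delta(\cdot,a_s)\,d\nu\ge\frac14\int_{B^c}\Delta(\cdot,a_s)\,d\nu\ge\frac14\,\Delta_\nu(a_s)\Big(1-\int_B\sigma\,d\nu\Big)_+ .
$$
By (4), the quantity (3) is therefore at least $\frac14\cdot\frac\lambda{12}\cdot\frac12=\lambda/96$. ∎

**Proof of Lemma 5.** Let $\alpha=1-1/\log_2(2W/\delta)\in[1/2,1)$ and $v_t=(w_t+\delta)^\alpha\in\mathcal V$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$ and $a_t$. Under this conditioning $X_t\sim Q_{t,a_t}$. Bayes' rule gives $w_{t+1}(\theta)=w_t(\theta)R$, where $R=f_{\theta,a_t}(X_t)/q_{t,a_t}(X_t)$. Consequently
$$
\frac{v_{t+1}(\theta)}{v_t(\theta)}=Z^\alpha,\qquad Z=1-\beta+\beta R,\qquad\beta=\frac{w_t(\theta)}{w_t(\theta)+\delta}.
$$

*Drift of one model.* For every $\theta$ we have $\mathbb E_tZ\le1$, and so $\mathbb E_tZ^\alpha\le1$. For $\Pi_t$-almost every $\theta$ we have $P_{\theta,a_t}\ll Q_{t,a_t}$. For such $\theta$, $\mathbb E_tZ=1$ and $\mathbb E_t(\sqrt R-1)^2=h_t(\theta)$. The weighted AM–GM inequality $z^\alpha\le2(1-\alpha)\sqrt z+(2\alpha-1)z$ then gives
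$$
\mathbb E_tZ^\alpha\le1-(1-\alpha)\,\mathbb E_t(\sqrt Z-1)^2 .
$$
Since $Z\le\max\{1,R\}$,
$$
|\sqrt Z-1|=\beta\,|\sqrt R-1|\,\frac{\sqrt R+1}{\sqrt Z+1}\ge\frac\beta2\,|\sqrt R-1|.
$$
On $E_t$ we have $\beta\ge1/2$, and the measures $\Pi$ and $\Pi_t$ are equivalent there. Therefore, for $\Pi$-almost every $\theta$,
$$
\mathbb E_t\frac{v_{t+1}(\theta)}{v_t(\theta)}\le1-\frac{1-\alpha}{16}\,h_t(\theta)\,\mathbb 1\{\theta\in E_t\}.
\tag{5}
$$

*Effect of tempering on the shares.* Suppose that $r_t\ge\delta$. Everywhere $v_t\le\delta^{\alpha-1}(w_t+\delta)$, so
$$
\int v_t\,\Delta(\cdot,a)\,d\Pi\le\delta^{\alpha-1}\big(\Delta_{\Pi_t}(a)+\delta\big)\le2\delta^{\alpha-1}\Delta_{\Pi_t}(a).
$$
On $E_t$ we have $v_t\ge(2W)^{\alpha-1}w_t$. Our choice of $\alpha$ gives $(2W/\delta)^{\alpha-1}=1/2$. Substitute these bounds in (D2) and maximize over $a$ to obtain
$$
m_{v_t}\ge\frac{w_t\,\sigma_{\Pi_t}}{4d}\qquad\text{almost everywhere on }E_t.
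\tag{6}
$$

*Summation.* Let $J_t$ be the $t$-th summand in the lemma, and let $b=(1-\alpha)/(64d)$. By (D1), (5) and (6),
$$
\mathbb E_t\,G(v_{t+1})\le G(v_t)(1-bJ_t)\le G(v_t)\,e^{-bJ_t}.
$$
When $r_t<\delta$ this follows from (D1) and (5) alone, since $J_t=0$. As $J_t$ is determined by $\mathcal F_t$ and $a_t$, iterating gives
$$
\mathbb E\Big[G(v_{T+1})\,e^{b\sum_tJ_t}\Big]\le G(v_1).
$$
We have $v_1\le2$ and $v_{T+1}\ge\delta$, so (D1) gives $G(v_1)\le(2/\delta)\,G(v_{T+1})$. Hence $\mathbb E\,e^{b\sum_tJ_t}\le2/\delta$. By Markov's inequality, with probability at least $1-\delta$,
$$
\sum_tJ_t\le b^{-1}\log(2/\delta^2)=64\,dL.\qquad∎
$$

**Proof of Lemma 6.** Clearly $\Pi_t(w_t<\delta)\le\delta$. It remains to bound $\mathbb E\,\Pi_t(w_t>W)=\mathbb P(w_t(\theta^*)>W)$.

Let $\mathbf P_\theta$ be the law of the history $\mathcal F_t$ under $\theta$, and let $\mathbf P$ be its average over the prior. For $\Pi$-almost every $\theta$, the density of $\mathbf P_\theta$ with respect to $\mathbf P$ is $w_t(\theta)$. Take the partition of Assumption 3.2 with $\eta=\delta/T$. The cells of prior mass below $2/W$ have total mass at most $2N(\eta)/W=2\delta$.

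Let $U$ be any other cell, and let $\mathbf P_U$ be the average of $\mathbf P_\theta$ under $\Pi(\cdot\mid U)$. Its density with respect to $\mathbf P$ is $\Pi_t(U)/\Pi(U)\le W/2$. For $\theta\in U$, coupling the observations round by round gives $\mathrm{TV}(\mathbf P_\theta,\mathbf P_U)\le T\eta=\delta$. On the event $F=\{w_t(\theta)>W\}$, the density of $\mathbf P_\theta$ is at least twice that of $\mathbf P_U$. Thus
$$
\mathbf P_\theta(F)\le2\big(\mathbf P_\theta(F)-\mathbf P_U(F)\big)\le2\delta.
$$
The three contributions add up to $5\delta$. ∎

**Proof of Proposition 7.** Set
$$
\gamma=\frac{\varepsilon}{6dT^2},\qquad\delta=\frac{\varepsilon^2}{10^5dT^4}\le\gamma,\qquad W=\frac{N(\delta/T)}{\delta},
$$
and let $L$ be as in Lemma 5. Abbreviate $\lambda_t=\lambda_t(\Pi_t)$ and $S_t=S_{\Pi_t}(a_t)$.

Apply (D2) to $v=w_t+z$ for a constant $z>0$. This gives
$$
\int\max_a\frac{\Delta(\theta,a)}{\Delta_{\Pi_t}(a)+z}\,d\Pi_t(\theta)\le d.
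$$
Letting $z\downarrow0$ shows that $\int\sigma_{\Pi_t}d\Pi_t\le d$. In particular $S_t\le2d$.

*Rounds with $r_t<\gamma$.* Since $\lambda_t\le t\,r_t$, each such round contributes at most $\gamma(2dT+1)\le3dT\gamma$. Together they contribute at most $\varepsilon/2$.

*Rounds with $r_t\ge\gamma$.* Fix any comparison policy $\varphi$, and let $Y(\theta)\in[0,T]$ be its expected regret over $T$ rounds under the model $\theta$. Apply Lemma 4 to a fresh run of $\varphi$ with the prior $\Pi_t$. Since $t\le T$ and regret is nonnegative,
$$
\lambda_t\le96\int Y\,d\Pi_t=96\,\mathbb E[Y(\theta^*)\mid\mathcal F_t,a_t].
$$
Put $V=\sum_t\mathbb 1\{r_t\ge\gamma\}S_t$. By the tower property, these rounds contribute at most
$$
96\,\mathbb E\big[Y(\theta^*)\,(V+1+\log T)\big].
\tag{7}
$$

The triangle inequality through $Q_{t,a_t}$ gives $H^2(P_{\theta,a_t},P_{\vartheta,a_t})\le2h_t(\theta)+2h_t(\vartheta)$. Hence
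$$
S_t\le2\int(\sigma_{\Pi_t}+d)\,h_t\,d\Pi_t .
$$
When $r_t\ge\gamma$, we have $\sigma_{\Pi_t}\le1/\gamma$, and also $d\le1/\gamma$. So the part of this bound coming from $E_t^c$ is at most $(8/\gamma)\,\Pi_t(E_t^c)$.

For the part coming from $E_t$, apply Lemma 5 twice. The first application is to $\Delta$. The second is to the constant function 1, whose sensitivity is identically 1 and which satisfies Assumption 3.1 with dimension 1, $G(v)=\int v\,d\Pi$ and $m_v=v/G(v)$. With probability at least $1-2\delta$,
$$
V\le256\,dL+\frac8\gamma\sum_{t=1}^T\Pi_t(E_t^c).
$$
On the remaining event, $V\le2dT$. Using $Y\le T$ and Lemma 6,
$$
\mathbb E[Y(\theta^*)V]\le256\,dL\cdot\mathrm{BR}_T(\varphi)+\frac{40T^2\delta}{\gamma}+4dT^2\delta\le256\,dL\cdot\mathrm{BR}_T(\varphi)+\frac{44T^2\delta}{\gamma}.
$$
Finally, $96\cdot44\,T^2\delta/\gamma\le\varepsilon/2$. Substitute in (7), add the first group of rounds, and take the infimum over $\varphi$. The left side of the proposition is then at most
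$$
96\,(256\,dL+1+\log T)\,\mathrm{OPT}_T+\varepsilon .
$$
Since $L=\log_2(2N/\delta^2)\log(2/\delta^2)$, the coefficient of $\mathrm{OPT}_T$ is at most $\rho$ for a universal $C$. ∎

**Proof of Theorem 1.** SIP chooses $a_t$ so that $\Delta_{\Pi_t}(a_t)=\lambda_t(\Pi_t)(S_{\Pi_t}(a_t)+1/t)$. Its Bayesian regret is $\mathbb E\sum_t\Delta_{\Pi_t}(a_t)$, so the claim follows from Proposition 7. ∎

**Proof of Theorem 2.** In round $t$, put $\zeta=\varepsilon/(10t^2)$. Estimate each $\Delta_{\Pi_t}(a)$ by an average $\widehat\Delta(a)$ over posterior draws. If some estimate is at most $3\zeta$, play that action. Otherwise put
$$
\widehat\sigma(\theta)=\max_a\frac{\Delta(\theta,a)}{\widehat\Delta(a)}\le\frac1{3\zeta}.
$$
Let $\widehat S(a)$ be the average of $\widehat\sigma(\theta)H^2(P_{\theta,a},P_{\vartheta,a})$ over fresh pairs of draws, and play a minimizer of $\widehat\Delta(a)/(\widehat S(a)+1/t)$.

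By Hoeffding's inequality, $\mathcal O(t^2\zeta^{-2}\log(K/\zeta))$ draws ensure the following with probability at least $1-\zeta$. Every $\widehat\Delta(a)$ is within $\zeta$ of its mean, and every $\widehat S(a)$ is within $1/(2t)$ of its mean given $\widehat\sigma$.

On this event, the first branch plays an action with $\Delta_{\Pi_t}(a_t)\le4\zeta$. In the second branch, every $\Delta_{\Pi_t}(a)$ exceeds $2\zeta$. Then $\widehat\Delta/\Delta_{\Pi_t}\in[1/2,3/2]$ and $\frac23\sigma_{\Pi_t}\le\widehat\sigma\le2\sigma_{\Pi_t}$, which give
$$
\frac{\widehat S(a)+1/t}{S_{\Pi_t}(a)+1/t}\in[1/2,\,2].
$$
Each estimated index is thus between $1/4$ and $3$ times the true index. So the chosen action has true index at most $12\lambda_t(\Pi_t)$. Combining the two branches and the failure event,
$$
\mathbb E\,\Delta_{\Pi_t}(a_t)\le12\,\mathbb E\big[\lambda_t(\Pi_t)(S_{\Pi_t}(a_t)+1/t)\big]+5\zeta .
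$$
The terms $5\zeta$ sum to at most $\varepsilon$, and Proposition 7 completes the proof. ∎

**Proof of Theorem 3.** We use two published results.

1. For a monotone formula of size $m$ that is an AND of ORs of ANDs, and any fixed $\gamma'\in(0,1)$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{(\log m)^{1-\gamma'}}$ (Dinur and Safra, 2004).
2. For some $c'>0$, it is NP-hard to approximate set cover on instances of size $m$ within $c'\log m$ (Raz and Safra, 1997).

*Part (a).* Call the ORs clauses and the inner ANDs terms. Suppose that there are at most $m$ variables, clauses and terms, and let $k^*\in[1,m]$ be the optimum. Put $u=1/(4m^2)$ and $T=2m^3$.

There is a model $x_v$ of prior mass $um$ for each variable $v$, and a model $y_i$ of prior mass $u/(2m^2)$ for each clause $i$. A model $\theta_0$ has the remaining mass, which is at least $1/2$. The arms are as follows.

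- Arm 0 always pays $1/2$.
- The arm of a variable $v$ pays $1/2$ under $x_v$, and $1/2-u$ otherwise.
- The arm of a term in clause $i$ pays $1$ under $y_i$. It pays $0$ under $x_v$ if the term contains $v$, and $1/2$ otherwise.

The best reward is $1$ under each $y_i$ and $1/2$ under the other models.

For an upper bound, pull the arms of the true variables in an optimal assignment, then one satisfied term from each clause, and then arm 0. The first reward that differs from its value under $\theta_0$ identifies the model, and from then on we play its best arm. The regret is at most $uk^*$ under $\theta_0$ and each $x_v$, and at most $2m$ under each $y_i$. Thus $\mathrm{OPT}_T\le uk^*+u\le2uk^*$.

For a lower bound, it suffices to consider deterministic policies. Follow the sequence of arms that such a policy pulls under $\theta_0$. There are three cases.

- Some term is pulled while one of its variables $v$ has not yet been pulled. Up to the first such pull, the history is the same under $x_v$, and that pull has regret $1/2$ under $x_v$. The Bayesian regret is at least $um/2$.
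- No term of some clause $i$ is ever pulled. The whole history is then the same under $y_i$, with regret at least $T/2$. The Bayesian regret is again at least $um/2$.
- Otherwise, the pulled variables satisfy the formula. The regret under $\theta_0$ is at least $uk^*$, so the Bayesian regret is at least $uk^*/2$.

Hence $uk^*/2\le\mathrm{OPT}_T\le2uk^*$. Since $M$ is polynomial in $m$, part (a) follows from the first cited result with $\gamma'=\gamma/2$.

*Part (b).* Take a set cover instance with at most $m$ elements and sets, and with optimum $k^*\in[1,m]$. Put $T=2m^3$. There is a model $y_i$ of prior mass $1/(2m^2)$ for each element $i$, and a model $\theta_0$ with the remaining mass. The arms are as follows.

- Arm 0 always pays $1/2$.
- The arm of element $i$ pays $1$ under $y_i$, and $0$ otherwise.
- The arm of a set pays $1/4$ under $y_i$ if the set contains $i$, and $0$ otherwise.

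Every model has a unique best arm, and all other gaps lie in $[1/2,1]$. By Section 4, Assumption 3.1 holds with $d=6$.

For an upper bound, pull the sets of an optimal cover. If one of them pays $1/4$, try the element arms until the best one is found. Otherwise play arm 0. This gives $\mathrm{OPT}_T\le k^*+1/2$.

For a lower bound, follow a deterministic policy under $\theta_0$, treating element arms as singletons. If the pulled arms miss some element $i$, the regret under $y_i$ is at least $T/2$, which contributes $m/2$. If they cover all elements, at least $k^*$ suboptimal arms are pulled, which contributes $k^*/4$. Hence $k^*/4\le\mathrm{OPT}_T\le2k^*$, and part (b) follows from the second cited result.

*Policies.* In both constructions $\mathrm{OPT}_T\ge1/(8m^2)$, and the regret of any run is at most $T$. With high probability, polynomially many simulations therefore estimate the Bayesian regret of a polynomial-time policy to within $\mathrm{OPT}_T/2$. A policy with ratio $\rho'$ would thus give a randomized $3\rho'$-approximation of $\mathrm{OPT}_T$. The factor 3 is absorbed by decreasing $\gamma$ or $c$. ∎

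**Proof of Proposition 8.** For $v\in\mathcal V$, put $c_a(v)=\int v\,\Delta(\cdot,a)\,d\Pi$ and $z(v)=\int vs\,d\Pi$. Let $b$ minimize $c_a(v)$ over $a$, and put $r(v)=c_b(v)$. These quantities are positive because no action has zero regret almost surely. Define
$$
G(v)=r(v)^{1/3}z(v)^{2/3},\qquad m_v=\frac13\cdot\frac{v\,\Delta(\cdot,b)}{r(v)}+\frac23\cdot\frac{vs}{z(v)}.
$$
Since $r(v')\le c_b(v')$, the AM–GM inequality gives
$$
\frac{G(v')}{G(v)}\le\frac13\cdot\frac{c_b(v')}{r(v)}+\frac23\cdot\frac{z(v')}{z(v)}=\int\frac{v'}v\,m_v\,d\Pi,
$$
which is (D1). Next, average (2) over $\vartheta$ with density $vs/z(v)$. This gives
$$
D(\theta,a)\le\kappa\Big[D(\theta,b)+\frac{r(v)+c_a(v)}{z(v)}\Big].
$$
Multiply by $v(\theta)s(\theta)/c_a(v)$ and use $r(v)\le c_a(v)$. The result is $v(\theta)\Delta(\theta,a)/c_a(v)\le3\kappa\,m_v(\theta)$, which is (D2). ∎

**Proof of Proposition 9.** Pass to the smallest subspace that contains $x(\theta)$ almost surely, and project each $y(a)$ onto it. This can only decrease $k$, so we may assume that the subspace is $\mathbb R^k$. For $v\in\mathcal V$, the map $A\mapsto\int v\,\|Ax\|\,d\Pi$ is then a norm on $k\times k$ matrices. It attains a positive minimum on the closed set $\{\det A=1\}$. Let $G(v)$ be this minimum, let $A$ be a minimizer, and put $m_v=v\,\|Ax\|/G(v)$. Using the same $A$ for $v'$ gives (D1).

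For every traceless matrix $B$, the curve $e^{\xi B}A$ has determinant 1. Differentiating at $\xi=0$ shows that the matrix
$$
\Sigma=\int v\,\frac{(Ax)(Ax)^\top}{\|Ax\|}\,d\Pi
$$
is orthogonal to all traceless matrices, where the integrand is zero when $x=0$. Its trace is $G(v)$, so $\Sigma=(G(v)/k)\,I$.

Fix an action $a$ and put $z=A^{-\top}y(a)$, which is nonzero. Then $0\le\Delta(\theta,a)=\langle Ax(\theta),z\rangle\le\|Ax(\theta)\|\,\|z\|$, and therefore
$$
\int v\,\Delta(\cdot,a)\,d\Pi\ge\int v\,\frac{\langle Ax,z\rangle^2}{\|Ax\|\,\|z\|}\,d\Pi=\frac{z^\top\Sigma z}{\|z\|}=\frac{G(v)\,\|z\|}{k}.
$$
It follows that
$$
v(\theta)\Delta(\theta,a)\le m_v(\theta)\,G(v)\,\|z\|\le k\,m_v(\theta)\int v\,\Delta(\cdot,a)\,d\Pi,
$$
which is (D2). ∎
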